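\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{myassump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\ths}{\boldsymbol{\theta}^\star}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\bf\LARGE The optimal rate of distributed gradient methods\\[1mm] under heavy-tailed communication noise}

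\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a network of $N$ nodes that minimize a sum of heterogeneous strongly convex costs on $\R^M$. Each node sees only its neighbors' current solution estimates, corrupted by symmetric heavy-tailed noise. Vukovic, Jakovetic, Bajovic and Kar proved that a nonlinear gradient method reaches a neighborhood of the solution in the mean squared error (MSE) sense. We show that the optimal MSE in their model is of order $1/t$, and we bound its leading constant from both sides. With no moment assumption on the noise, we construct a first-order method whose network-wide MSE is asymptotically at most $(2+O(M^{-1/5}))NM\sigma_\Psi^2/t$. Here $\sigma_\Psi^2$ is the effective noise variance after a bounded nonlinearity. The bound does not involve the condition number, the heterogeneity or the spectral gap. For regular noise we prove a lower bound of order $1/t$ for all methods. For a given noise density, the two bounds agree up to a constant factor on graphs of bounded average degree. On stars with Cauchy noise their ratio tends to one as $N$ and $M$ grow. We also show that the earlier method converges exactly, and that its best rate is $t^{-1/2}$.
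\end{abstract}

\section{Introduction}

In distributed optimization, $N$ nodes seek the minimizer $\bx^\star\in\R^M$ of a sum of private costs. In the basic communication model, each node maintains an estimate of $\bx^\star$ and sends it to its neighbors at every time step. We ask how fast these estimates can converge when the links add noise that may have neither a variance nor a mean.

This problem was introduced by Vukovic, Jakovetic, Bajovic and Kar~\cite{source}, motivated by interference in dense wireless networks. Their method combines a gradient step of size $a/(t+1)$ with a consensus step that passes through a bounded nonlinearity $\Psi$. For symmetric noise with a finite mean, their main theorem bounds the network-wide MSE by $O(a^2+t^{-\gamma})$, where $\gamma\le a\mu$ and $\mu$ is the strong convexity constant. This bound does not tend to zero, and lowering its floor slows its decay.

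We keep the costs, networks and messages of~\cite{source}, drop the moment condition, and prove three results.
\begin{enumerate}
\item There is a first-order method with
\[
\limsup_{t\to\infty}\,t\,\MSE_t\le(1+C_0M^{-1/5})\,S\,M\,\sigma_\Psi^2
\]
(Theorem~\ref{thm:main}). Here $C_0$ is an absolute constant, $S\le 2N-2$ is determined by a spanning tree, and $\sigma_\Psi^2$ depends only on $\Psi$ and the noise.
\item Suppose that the Kullback--Leibler divergence between the noise shifted by $\bv$ and the unshifted noise is at most $K\|\bv\|^2/2$. Then every method with finite MSE has
\[
\limsup_{t\to\infty}\,t\,\MSE_t\ge\Big(1-\frac1N\Big)^2\frac MK\sum_{i=1}^N\frac1{d_i}
\]
for almost every linear perturbation of any given costs, where $d_i$ are the degrees (Theorem~\ref{thm:lower}).
\item The method of~\cite{source} has no error floor for any $a>0$. Its best rate on heterogeneous costs is $t^{-1/2}$ (Theorem~\ref{thm:old}), so tuning it cannot give the optimal rate.
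\end{enumerate}

The new method rests on the following observation. An MSE of order $1/t$ leaves room to perturb an estimate by an amount of order $t^{-1/2}$. Up to time $t$ these perturbations have energy of order $\ln t$, so they can carry order $\ln t$ bits. That is also the number of bits needed to locate $\bx^\star$ within $t^{-1/2}$. There are two difficulties. First, each doubling of time provides only a bounded number of bits, so decoding errors never stop and must be repaired later. Second, a constant free of the condition number requires every transmitted digit to yield almost a full digit of accuracy.

We now compare with earlier work. For methods that exchange only estimates, Srivastava and Nedi\'c~\cite{SN} prove almost sure convergence under finite-variance noise. Reisizadeh, Touri and Mohajer~\cite{RTM} obtain an MSE of $O(t^{-1/2})$, which Theorem~\ref{thm:main} improves even for Gaussian noise. Faster rates are known for finite-variance noise with richer messages. Lei, Chen and Fang~\cite{LCF} prove asymptotic normality for a method that exchanges primal and dual variables. Zhao and Liu~\cite{ZL} obtain an MSE of $O(1/t)$ by sending two extrapolated vectors per link, with constants that depend on the costs and the spectral gap. They carry their aggregation mechanism over to server-based learning with heavy-tailed noise in~\cite{ZL2}. Heavy-tailed link noise is also treated in distributed estimation~\cite{est,est2}, where the local costs share a minimizer. Work such as~\cite{ACS} concerns heavy-tailed gradient noise. We know of no earlier $O(1/t)$ guarantee in the model of~\cite{source}, and of no lower bound for all methods in it.

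Several of our tools are borrowed. The averaged nonlinearity and its effective variance are from Polyak and Tsypkin~\cite{PT}. Signaling through decisions goes back to Witsenhausen~\cite{Wit}, and the relation between energy and information is that of capacity per unit cost~\cite{Verdu}. Tree codes and simulation with backtracking are due to Schulman~\cite{Sch}; see~\cite{RS} for networks and~\cite{SH} for linear tree codes in consensus. Using one linear code at all nodes to compute a sum is the idea of K\"orner and Marton~\cite{KM}. Shrinking quantizers, modulo quantization and quantized Newton steps appear in~\cite{TL}, \cite{LD} and~\cite{ADA}, respectively. The lower bound is in the spirit of~\cite{Ris,ASD}.

\textbf{Paper organization}. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:alg} constructs the method. The three theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples} evaluates the bounds for two noise laws, and Section~\ref{sec:conclusion} concludes.

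\textbf{Notation}. Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf e_l$ for the $l$-th coordinate vector, $\otimes$ for the Kronecker product, and $\Fq$ for the integers modulo a prime $q$. Intervals $[s,k]$ of indices consist of integers. Divergence $\KL$, mutual information $I$ and differential entropy $\mathsf h$ use natural logarithms. The letter $C$ denotes constants that do not depend on time and may change between lines. All ties are broken by fixed rules.

\section{Problem model and assumptions}\label{sec:model}

There are $N\ge2$ nodes, and node $i$ knows $f_i:\R^M\to\R$. The goal is to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^M} f(\bx)=\sum_{i=1}^Nf_i(\bx).
\end{equation}
The nodes are the vertices of an undirected graph $G=(V,E)$. Node $i$ has neighbor set $\Omega_i$ and degree $d_i$.

\begin{myassump}\label{as:net}\textbf{Network model:} $G$ is fixed, simple and connected.
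\end{myassump}

\begin{myassump}\label{as:cost}\textbf{Solvability:} Each $f_i$ is of class $C^2$, and $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$ everywhere, with $0<\mu\le L$.
\end{myassump}

At time $t=0,1,\dots$, node $j$ holds an estimate $\bx_j^t$, and each neighbor $i$ receives
\begin{equation}\label{eq:channel}
\by_{ij}^t=\bx_j^t-\bxi_{ij}^t.
\end{equation}

\begin{myassump}\label{as:noise}\textbf{Communication noise:} The vectors $\bxi_{ij}^t$ are independent over arcs $(i,j)$ and times $t$. All their entries have the same density $p$, which is symmetric and is positive near zero.
\end{myassump}

These assumptions follow from those of~\cite{source}, which also require $\int|u|p(u)\,du<\infty$.

A method is \emph{admissible} if $\bx_i^t$ is a measurable function of $f_i$, the messages $\by_{ij}^s$ with $j\in\Omega_i$ and $s<t$, and a shared random seed $\omega$ independent of the noise. The rule itself may depend on $G,M,\mu,L$ and the noise law. With $\bx^\star$ the solution of~\eqref{eq:problem}, put
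\[
\bx^t=(\bx_1^t,\dots,\bx_N^t),\qquad\ths=\mathbf 1\otimes\bx^\star,\qquad\MSE_t=\E\|\bx^t-\ths\|^2 .
\]
As in~\cite{source}, the transmitted vector is the one whose error is measured. In particular, a node cannot suppress the noise by amplifying its signal.

The method of~\cite{source} is admissible. From a deterministic initial point, it iterates
\begin{equation}\label{eq:old}
\bx_i^{t+1}=\bx_i^t-\beta_t\sum_{j\in\Omega_i}\Psi(\bx_i^t-\by_{ij}^t)-\alpha_t\nabla f_i(\bx_i^t),
\qquad\alpha_t=\frac a{t+1},\quad\beta_t=\frac b{(t+1)^\delta},
\end{equation}
where $a,b>0$, $\delta\in(1/2,1)$, and $\Psi$ acts entrywise.

\section{Proposed algorithm}\label{sec:alg}

The method has three parts: a way to send a symbol by perturbing an estimate, a query procedure that solves~\eqref{eq:problem} when symbols arrive correctly, and a way to run that procedure despite errors. The receivers use a nonlinearity.

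\begin{myassump}\label{as:psi}\textbf{Nonlinearity $\Psi$:} The function $\Psi:\R\to\R$ is odd, bounded and Lipschitz, and $\int\Psi'(u)p(u)\,du>0$.
\end{myassump}

The nonlinearities of~\cite{source} are odd, bounded, Lipschitz, nondecreasing, and positive on $(0,\infty)$. Since $p>0$ near zero, they all satisfy Assumption~\ref{as:psi}. Define
\[
\varphi(u)=\int\Psi(u+w)p(w)\,dw,\qquad v_0=\int\Psi^2p,\qquad\sigma_\Psi^2=\frac{v_0}{(\int\Psi'p)^2}.
\]
We have $v_0>0$, because $\Psi'=0$ almost everywhere on $\{\Psi=0\}$.

\medskip\noindent\textbf{Parameters.}
Fix a rooted spanning tree of $G$. Let $S$ be $N-1$ plus the number of nodes that have children, so that $N\le S\le2N-2$. Set
\begin{equation}\label{eq:par}
\eta=\frac1{4M^{1/5}},\quad r=\Big\lceil\frac{M+2}{1-2\eta}\Big\rceil,\quad h=1+\frac6{\eta^3},\quad
\Lambda_M=\frac{(\sqrt{r+h}+\sqrt h)^2}{1-2\eta},\quad D=\frac{100NML}{\mu}.
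\end{equation}
Choose a prime $q>\max\{D^{1/\eta},\,3^S,\,(M+4)5^M\}$ and a power of two $P>q^r$, and put
\[
A^2=S\Lambda_M\sigma_\Psi^2,\qquad\Delta=\frac{2(1-2\eta)\ln q}{S}.
\]

\noindent\textbf{Sending a symbol.}
\emph{Block} $\kappa\ge1$ consists of the times $(\kappa-1)P\le t<\kappa P$. \emph{Slot} $n\ge1$ consists of the blocks with $e^{(n-1)\Delta}\le\kappa<e^{n\Delta}$. Since $e^\Delta\ge3$, each slot has at least two blocks. In a slot of $J$ blocks, the first $\lfloor\sqrt J\rfloor$ form the \emph{pilot}. Put $\varepsilon_t=0$ in pilots, and $\varepsilon_t=A/\sqrt{\kappa P}$ in every other block $\kappa$. Thus $\varepsilon_t^2\le A^2/(t+1)$.

Assign to the symbols $c\in\Fq^r$ distinct nonconstant rows $\chi_c$ of the Sylvester--Hadamard matrix of order $P$, extended periodically in time. These sequences take the values $\pm1$. On each block they have zero sum and are mutually orthogonal.

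Each node $i$ has a \emph{base point} $\bz_i$, which is constant during a slot. Each slot has one \emph{speaker}. The estimates are
\begin{equation}\label{eq:alg}
\bx_i^t=\begin{cases}\bz_i+\varepsilon_t\chi_c(t)\,\mathbf e_1&\text{if $i$ is the speaker and sends $c$,}\\ \bz_i&\text{otherwise.}\end{cases}
\end{equation}
A listening neighbor uses the first entries $y_t$ of the messages from the speaker. It computes their sample median $\hat z$ over the pilot and outputs the symbol $c'$ that maximizes
\begin{equation}\label{eq:corr}
Z_{c'}=\sum_{t\text{ in the slot}}\varepsilon_t\chi_{c'}(t)\,\Psi(y_t-\hat z).
\end{equation}

\noindent\textbf{The query procedure.}
Suppose for now that the root can announce a \emph{command} to all nodes without error. Each node forms an \emph{answer} in $\Fq^{M+1}$, and the root learns the sum of the answers. The last entry of an answer is a \emph{flag} in $\{0,1\}$. Since $q>N$, the root sees whether any flag is set. Unspecified entries are zero.

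To \emph{read at $(\bw,\rho)$}, each node $i$ puts
\[
\Big\lfloor\frac{q\,\nabla f_i(\bw)}{8NL\rho}\Big\rfloor\bmod q
\]
in its first $M$ entries. The root lifts the sum to $(-q/2,q/2)^M$ and multiplies it by $8L\rho/q$. The result is the \emph{reading}. The local gradients may be large, but only their sum has to be small for the reading to be accurate.

Let $\mathcal G_\rho=\{\rho\bv/q:\bv\in\mathbb Z^M,\ \|\bv\|\le2q\}$. The procedure keeps a center $\bz$ and a radius $\rho$.
\begin{enumerate}
\item[0.] \emph{Initialization.} Set $\bz=\mathbf0$ and $\rho=1$. Node $i$ sets its flag if $\|\nabla f_i(\mathbf0)\|>\mu\rho$. While some flag is set, double $\rho$ and ask again.
\item[1.] \emph{Gradient step.} Let $\hat\bg$ be the reading at $(\bz,\rho)$. Add to $\bz$ the point of $\mathcal G_\rho$ nearest to $-\hat\bg/L$. Then multiply $\rho$ by $1-\mu/(2L)$.
\item[2.] \emph{Calibration.} Let $\hat\bg$ be the reading at $(\bz,\rho)$, and $\hat\bg_l$ the reading at $(\bz+\rho\mathbf e_l,\rho)$ for $l=1,\dots,M$. The root stores the matrix $\hat\bH$ with columns $(\hat\bg_l-\hat\bg)/\rho$. Node $i$ stores the matrix $\bH_i$ with columns $(\nabla f_i(\bz+\rho\mathbf e_l)-\nabla f_i(\bz))/\rho$.
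\item[3.] \emph{Fast step.} The root picks $\bs\in\mathcal G_\rho$ that minimizes $\|\hat\bg+\hat\bH\bs\|$, and reads at $(\bz+\bs,D\rho/q)$. In the same answer, node $i$ sets its flag unless
\begin{equation}\label{eq:test}
\|\nabla f_i(\bz+\bs)-\nabla f_i(\bz)-\bH_i\bs\|\le L\rho/q .
\end{equation}
The step is \emph{accepted} if no flag is set and $\|\hat\bg+\hat\bH\bs\|\le50NML\rho/q$. In that case replace $(\bz,\rho)$ by $(\bz+\bs,D\rho/q)$, replace $\hat\bg$ by the new reading, and repeat Step~3. Otherwise keep $(\bz,\rho)$ and go to Step~1.
\end{enumerate}

A command names one of $M+4$ types of query and at most one integer vector $\bv$ with $\|\bv\|\le2q$. The increment in Step~1 is announced with the first query of Step~2. Acceptance in Step~3 is evident from the type of the next query. There are at most $(M+4)(4q+1)^M<q^{M+1}$ commands. We identify them with elements of $\Fq^{M+1}$ and reserve one further element, called \textsf{back}.

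A string $\pi$ of commands determines the center $\bz(\pi)$ at its last query. Together with $f_i$, it also determines the answer $\ba_i(\pi)$ of node $i$ to that query. Both are set to zero if $\pi$ is empty, contains a letter that is not a command, or violates the order of the steps. Put $\ba(\pi)=\sum_i\ba_i(\pi)$. Let $\pi^\star$ be the infinite command sequence of the error-free run.

\medskip\noindent\textbf{Running the procedure over the network.}
Take the matrices $\mathbf C_0,\mathbf C_1,\ldots\in\Fq^{r\times(M+1)}$ of Lemma~\ref{lem:code} below, and define the linear code
\[
\Enc_k(w_1,\dots,w_k)=\sum_{s=1}^k\mathbf C_{k-s}w_s\in\Fq^r .
\]
To \emph{decode} $k$ received symbols is to find $(w_1,\dots,w_k)$ whose codeword $(\Enc_1,\dots,\Enc_k)$ differs from them in the fewest symbols.

The root chooses \emph{moves} $w_k\in\Fq^{M+1}$, starting with the first command of the procedure. The moves define strings $\pi_k$, with $\pi_0$ empty. If $w_k=\textsf{back}$, then $\pi_k$ is $\pi_{k-1}$ with its last letter, if any, removed. Otherwise $w_k$ is appended. All base points start at $\mathbf0$. \emph{Round} $k$ uses slots $(k-1)S+1,\dots,kS$ as follows.
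\begin{enumerate}
\item[(a)] The nodes with children speak in order of increasing depth. The root sends $\Enc_k(w_1,\dots,w_k)$ to its children. The other speakers forward the symbol they have just received.
\item[(b)] Each node $i$ decodes the $k$ symbols received so far from its parent. From the decoded moves it forms strings $\hat\pi_1,\dots,\hat\pi_k$; the root uses the true strings. It computes $c_i=\Enc_k(\ba_i(\hat\pi_1),\dots,\ba_i(\hat\pi_k))$.
\item[(c)] The nodes other than the root speak in order of decreasing depth. Node $i$ sends its parent the sum of $c_i$ and the symbols just received from its children. The root forms the same sum and stores it.
\item[(d)] The root decodes its $k$ stored sums, which gives presumed values of $\ba(\pi_1),\dots,\ba(\pi_k)$. Each nonempty prefix of $\pi_k$ equals $\pi_s$ for some $s\le k$, so the root has a presumed answer for it. It replays the procedure with these answers. If a prescribed command differs from the corresponding letter of $\pi_k$, then $w_{k+1}=\textsf{back}$. Otherwise $w_{k+1}$ is the next prescribed command.
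\item[(e)] Node $i$ keeps at most the first $\lfloor(1-\eta)k\rfloor$ letters of its $\hat\pi_k$ and evaluates $\bz(\cdot)$ on them. It projects the result onto the ball of radius $k$ around $\mathbf0$. This point, $\bz_i^k$, is its base point in round $k+1$.
\end{enumerate}
The method is deterministic and admissible, and it accesses the costs only through gradients.

\section{Convergence analysis}\label{sec:analysis}

Subsection~\ref{sub:prelim} treats the links and the code, and Subsection~\ref{sub:query} treats the query procedure. Subsection~\ref{sub:main} combines them into the main result. Subsection~\ref{sub:lower} proves the lower bound, and Subsection~\ref{sub:old} analyzes~\eqref{eq:old}. Assumptions~\ref{as:net}--\ref{as:psi} hold in all lemmas.

\subsection{Preliminaries and auxiliary results}\label{sub:prelim}

The first lemma is a version of a fact from~\cite{PT}.

\begin{lemma}\label{lem:phi}
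The function $\varphi$ is odd and has a bounded continuous derivative, with $\varphi'(0)=\int\Psi'p>0$. If $\Psi$ is nondecreasing, so is $\varphi$.
\end{lemma}
\begin{proof}
By Fubini's theorem, $\varphi(u)-\varphi(0)=\int_0^u\int\Psi'(w)p(w-s)\,dw\,ds$. The inner integral is bounded. It is continuous in $s$, because $\Psi'$ is bounded and translation is continuous in $L^1$. The other claims follow from the definition and the symmetry of $p$.
\end{proof}

The next lemma shows that the links work however far apart the base points are.

\begin{lemma}\label{lem:link}
There is $n_0$, independent of the costs, such that in every slot $n\ge n_0$ a given listener outputs a wrong symbol with probability at most $q^{-h}$, conditionally on everything before the slot.
\end{lemma}
\begin{proof}
Condition on the past. Let $c$ be the symbol sent, let $z$ be the first entry of the speaker's base point, and put $e=z-\hat z$. Then $e$ is the sample median of the pilot noise, and
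\[
y_t-\hat z=e+\varepsilon_t\chi_c(t)-\xi_t,
\]
where the $\xi_t$ are independent with density $p$. So the error probability depends only on $n$ and $c$. Zero is the unique median of $p$ and the pilot length tends to infinity, so $e\to0$ in probability. Within slot $n$, as $n\to\infty$,
\[
\max_t\varepsilon_t\to0,\qquad\sum_t\varepsilon_t^2\to\mathcal E:=A^2\Delta=2\sigma_\Psi^2(\sqrt{r+h}+\sqrt h)^2\ln q .
\]

Condition also on $e=e_n$, for an arbitrary sequence $e_n\to0$. By Lemma~\ref{lem:phi}, uniformly in the slot,
\[
\E\,\Psi(y_t-\hat z)=\varphi(e_n)+\varepsilon_t\chi_c(t)(\varphi'(0)+o(1)),\qquad\operatorname{Var}\Psi(y_t-\hat z)=v_0+o(1)
\]
at the times after the pilot. The amplitude $\varepsilon_t$ is constant on blocks. Hence the term $\varphi(e_n)$ cancels exactly in~\eqref{eq:corr}, and orthogonality gives
\[
\E Z_{c'}\to\varphi'(0)\,\mathcal E\,1_{\{c'=c\}},\qquad\operatorname{Cov}(Z_{c'},Z_{c''})\to v_0\,\mathcal E\,1_{\{c'=c''\}} .
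\]
The summands in~\eqref{eq:corr} are independent and uniformly $o(1)$. By the Lindeberg theorem, $Z_{c'}/\sqrt{v_0\mathcal E}$ tends in law to a normal variable of unit variance. Its mean is zero for $c'\ne c$. For $c'=c$ its mean is
\[
\sqrt{\mathcal E}/\sigma_\Psi=\tau+\sqrt{2h\ln q},\qquad\text{where }\tau=\sqrt{2(r+h)\ln q}.
\]
An error requires that the normalized statistic of $c$ is at most $\tau$, or that another one is at least $\tau$. A standard normal variable exceeds $x\ge0$ with probability at most $\frac12e^{-x^2/2}$. So the upper limit of the conditional error probability is at most
\[
\tfrac12q^{-h}+\tfrac12(q^r-1)q^{-r-h}<q^{-h}.
\]
This holds for every sequence $e_n\to0$ and each of the finitely many $c$. Since $e\to0$ in probability, the lemma follows.
\end{proof}

We next record a standard random construction of linear tree codes; see~\cite{Sch,SH}. For a set $B$ of positive integers, let
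\[
B^+=\{k:\ |B\cap[s,k]|>\eta(k-s+1)\text{ for some }1\le s\le k\}.
\]

\begin{lemma}\label{lem:code}
The matrices $\mathbf C_0,\mathbf C_1,\dots$ can be chosen so that the following holds for all $k$ and $B$.
\begin{enumerate}
\item Suppose that $k$ received symbols differ from the codeword of $(w_1,\dots,w_k)$ only at positions in $B$. If the decoded sequence first differs from $(w_1,\dots,w_k)$ at position $s$, then $|B\cap[s,k]|>\eta(k-s+1)$. In particular, decoding is correct if $k\notin B^+$.
\item $B\subseteq B^+$ and $|B^+\cap[1,k]|\le|B\cap[1,k]|/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the matrices independently and uniformly. Fix $w_1,\dots,w_n$ with $w_1\ne0$. Code symbol $j$ contains the term $\mathbf C_{j-1}w_1$, while its other terms and all earlier symbols involve only earlier matrices. The $n$ code symbols are therefore independent and uniform. The probability that at most $2\eta n$ of them are nonzero is at most $2^nq^{-r(1-2\eta)n}\le2^nq^{-(M+2)n}$. Summing over all such inputs and all $n$ gives at most $\sum_{n\ge1}(2/q)^n<1$. Fix matrices for which none of these events occurs.

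By linearity and shift invariance, if two inputs first differ at $s$, their codewords agree before $s$ and differ at more than $2\eta(k-s+1)$ positions of $[s,k]$. On $[s,k]$, the decoded codeword is at least as close to the received symbols as the true one. The triangle inequality gives part~1.

The inclusion in part~2 follows by taking $s=k$. For the count, take the largest element $k_1$ of $B^+\cap[1,k]$ and an interval $[s_1,k_1]$ as in the definition. Then repeat within $[1,s_1-1]$. This covers $B^+\cap[1,k]$ by disjoint intervals, in each of which $B$ has density above $\eta$.
\end{proof}

\subsection{Convergence of the query procedure}\label{sub:query}

\begin{lemma}\label{lem:query}
Let $\pi^\star_{\le n}$ consist of the first $n$ letters of $\pi^\star$. Then $\|\bz(\pi^\star_{\le n})-\bx^\star\|\le Cq^{-(1-\eta)n}$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Put $\bg=\nabla f/N$, so that $\mu\|\bw-\bx^\star\|\le\|\bg(\bw)\|\le L\|\bw-\bx^\star\|$. Consider a reading at $(\bw,\rho)$ with $\|\bw-\bx^\star\|\le2\rho$. Before reduction modulo $q$, each entry of the sum of the answers has absolute value at most $q/4+N<q/2$. The lift thus recovers the integer sum, and
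\begin{equation}\label{eq:read}
\|\text{reading}-\bg(\bw)\|\le8N\sqrt M\,L\rho/q .
\end{equation}

We first show that $\|\bz-\bx^\star\|\le\rho$ from the end of Step~0 on. Step~0 ends after finitely many queries with $\|\bg(\mathbf0)\|\le\mu\rho$, so the claim holds then.

In Step~1, rounding $-\hat\bg/L$ to $(\rho/q)\mathbb Z^M$ moves it by at most $\sqrt M\rho/q$. By~\eqref{eq:read}, the rounded point has norm at most $(1+9N\sqrt M/q)\rho\le2\rho$, so it lies in $\mathcal G_\rho$. The map $\bw\mapsto\bw-\bg(\bw)/L$ fixes $\bx^\star$ and is $(1-\mu/L)$-Lipschitz. Since $q>D$, the new error is at most
\[
(1-\mu/L)\rho+9N\sqrt M\rho/q\le(1-\mu/(2L))\rho .
\]

In Step~2, \eqref{eq:read} applies to all readings. It gives $\|\hat\bH-N^{-1}\sum_i\bH_i\|\le16NML/q$.

In Step~3, let $\bs$ be any point of $\mathcal G_\rho$ that satisfies~\eqref{eq:test} for all $i$. Since $\|\bs\|\le2\rho$,
\begin{equation}\label{eq:model}
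\|\bg(\bz+\bs)-\hat\bg-\hat\bH\bs\|\le(1+8N\sqrt M+32NM)L\rho/q\le41NML\rho/q .
\end{equation}
An accepted step thus has $\|\bz+\bs-\bx^\star\|\le91NML\rho/(\mu q)\le D\rho/q$. The claim is preserved, and the new reading satisfies~\eqref{eq:read} with the new radius.

We now show that eventually every fast step is accepted. By continuity of the Hessians, there is $\rho_\star>0$ such that
\[
\|\nabla^2f_i(\bw)-\nabla^2f_i(\bx^\star)\|\le\epsilon:=\frac L{4\sqrt M\,q}\qquad\text{for all $i$, whenever }\|\bw-\bx^\star\|\le3\rho_\star .
\]
Suppose that Step~2 is run with $\rho\le\rho_\star$. Then $\|\bH_i-\nabla^2f_i(\bx^\star)\|\le\sqrt M\epsilon$. In each subsequent fast step and for every $\bs\in\mathcal G_\rho$, the left side of~\eqref{eq:test} is at most $(1+\sqrt M)\epsilon\cdot2\rho\le L\rho/q$. So no flag is set, and~\eqref{eq:model} holds on all of $\mathcal G_\rho$. Rounding $\bx^\star-\bz$ gives a point $\bs\in\mathcal G_\rho$ with $\|\bg(\bz+\bs)\|\le\sqrt ML\rho/q$. The minimum of $\|\hat\bg+\hat\bH\bs\|$ is therefore at most $42NML\rho/q$, and the step is accepted.

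After Step~0 the radius never grows, and each run of Step~1 reduces it by a fixed factor. Hence Steps~1 and~2 are run finitely often. All but finitely many commands are accepted fast steps, each of which multiplies $\rho$ by $D/q\le q^{-(1-\eta)}$.
\end{proof}

\subsection{Main result}\label{sub:main}

\begin{theorem}[MSE convergence rate]\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold. The estimates~\eqref{eq:alg} satisfy
\[
\limsup_{t\to\infty}\,t\,\E\|\bx^t-\mathbf1\otimes\bx^\star\|^2\le S\Lambda_M\sigma_\Psi^2\le(1+C_0M^{-1/5})\,S\,M\,\sigma_\Psi^2,
\]
where $S\le2N-2$ and $C_0$ is an absolute constant. Moreover, almost surely,
\[
\limsup_{t\to\infty}\,t\,\|\bx^t-\mathbf1\otimes\bx^\star\|^2\le S\Lambda_M\sigma_\Psi^2 .
\]
\end{theorem}

The quantity $\sigma_\Psi^2/t$ is the classical asymptotic variance of a location estimate based on $\Psi$ and $t$ samples. So, up to an absolute factor, the average node does as well as if it had applied such an estimate to $t$ noisy observations of $\bx^\star$ itself. If only an upper bound on $\sigma_\Psi$ is known, it can replace $\sigma_\Psi$ in $A$ and in the theorem, since this only raises the mean of the correct statistic in Lemma~\ref{lem:link}.

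The theorem is asymptotic. The time after which its leading term dominates depends on $q$ and on the costs, and it can be very large.

We say that a round \emph{fails} if, in one of its slots, a listener outputs a symbol other than the one sent. Let $B$ be the set of failed rounds, and let $B_k=B\cap[1,k]$. The proof uses the following pathwise lemma.

\begin{lemma}\label{lem:progress}
If $|B_k|\le\eta^3k/3$, then every node's string $\hat\pi_k$ in round $k$ shares a prefix of length at least $(1-\eta)k$ with $\pi^\star$.
\end{lemma}
\begin{proof}
For a string $\pi$, let $\ell(\pi)$ be the length of its longest common prefix with $\pi^\star$. Put $\Phi(\pi)=2\ell(\pi)-|\pi|\le\ell(\pi)$. Any move changes $\Phi$ by at most one.

The symbols that a node receives in (a) differ from the root's codeword only in rounds of $B$. Let $j\notin B^+$. By Lemma~\ref{lem:code}, all nodes decode $w_1,\dots,w_j$ correctly in round $j$. Also, round $j$ does not fail. By linearity, the sum stored in (c) equals $\Enc_j(\ba(\pi_1),\dots,\ba(\pi_j))$.

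The stored sums thus differ from the codeword of the true answers only at positions in $B^+$. If $j\notin B^{++}:=(B^+)^+$, the root decodes all these answers correctly in round $j$. If $\pi_j$ is a prefix of $\pi^\star$, it then appends the next letter of $\pi^\star$. Otherwise it removes a letter outside the common prefix. In both cases move $j+1$ raises $\Phi$ by one. The first move does so too. Applying part~2 of Lemma~\ref{lem:code} twice, we get
\[
\Phi(\pi_k)\ge k-2|B^{++}\cap[1,k]|\ge k-2|B_k|/\eta^2 .
\]
By part~1 of that lemma, the moves decoded by a node in round $k$ are correct except within a suffix of length at most $|B_k|/\eta$. Therefore
\[
\ell(\hat\pi_k)\ge\Phi(\hat\pi_k)\ge\Phi(\pi_k)-2|B_k|/\eta\ge k-3|B_k|/\eta^2\ge(1-\eta)k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A round involves $2(N-1)<q$ receptions. By Lemma~\ref{lem:link}, there is $k_0$ such that each round after $k_0$ fails with probability at most $q^{1-h}=q^{-6/\eta^3}$, conditionally on the earlier rounds. Any $n$ specified rounds after $k_0$ thus all fail with probability at most $q^{-6n/\eta^3}$. A union bound over subsets of $[1,k]$ gives
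\begin{equation}\label{eq:bad}
\mathbb P\big(|B_k|>\eta^3k/3\big)\le2^kq^{-(6/\eta^3)(\eta^3k/3-k_0)}=C\,2^kq^{-2k}.
\end{equation}

Let $k\ge\|\bx^\star\|$, so that the projection in (e) does not increase the distance to $\bx^\star$. If $|B_k|\le\eta^3k/3$, Lemmas~\ref{lem:query} and~\ref{lem:progress} give
\begin{equation}\label{eq:good}
\|\bz_i^k-\bx^\star\|\le Cq^{-(1-\eta)^2k}\qquad\text{for all }i.
\end{equation}
In all cases $\|\bz_i^k-\bx^\star\|\le2k$.

A time $t$ in round $k+1$ satisfies $t\le Pe^{(k+1)S\Delta}=Cq^{2(1-2\eta)k}$. Hence
\[
t\sum_i\E\|\bz_i^k-\bx^\star\|^2\le Cq^{-2\eta^2k}+Ck^2\big(2q^{-4\eta}\big)^k .
\]
The right side tends to zero, because $q^\eta>2$. Only one node is perturbed at a time, so
\begin{equation}\label{eq:split}
\sqrt t\,\|\bx^t-\ths\|\le A+\Big(t\sum_i\|\bz_i^k-\bx^\star\|^2\Big)^{1/2}.
\end{equation}
Taking $L^2$ norms gives $\limsup_t t\,\MSE_t\le A^2=S\Lambda_M\sigma_\Psi^2$.

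By~\eqref{eq:bad} and the Borel--Cantelli lemma, \eqref{eq:good} holds almost surely for all large $k$. Then~\eqref{eq:split} gives the almost sure bound.

Finally, \eqref{eq:par} gives $(1-2\eta)^{-1}\le1+M^{-1/5}$, $r=M+O(M^{4/5})$ and $h=O(M^{3/5})$, with absolute constants. Thus
\[
\Lambda_M=\frac{r+2h+2\sqrt{h(r+h)}}{1-2\eta}\le M+C_0M^{4/5}.\qedhere
\]
\end{proof}

\subsection{Lower bound}\label{sub:lower}

The lower bound needs a regularity condition on the noise. It does not restrict the moments; see Section~\ref{sec:examples}.

\begin{myassump}\label{as:kl}\textbf{Regular noise:} There is $K<\infty$ such that every noise vector $\bxi$ satisfies
\[
\KL\big(\mathrm{Law}(\bxi+\bv)\,\|\,\mathrm{Law}(\bxi)\big)\le K\|\bv\|^2/2\qquad\text{for all }\bv\in\R^M .
\]
\end{myassump}

If the entries of $\bxi$ are independent, it suffices to check this for $M=1$.

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
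Let Assumptions~\ref{as:net}--\ref{as:noise} and~\ref{as:kl} hold. For $\bla=(\bla_1,\dots,\bla_N)\in\R^{MN}$, let $\MSE_t(\bla)$ be the MSE of a given admissible method on the costs $f_i(\bx)-\langle\bla_i,\bx\rangle$. Then, for Lebesgue-almost every $\bla$,
\[
\limsup_{T\to\infty}\frac1{\ln T}\sum_{t<T}\MSE_t(\bla)\ge c_\star:=\Big(1-\frac1N\Big)^2\frac MK\sum_{j=1}^N\frac1{d_j}.
\]
For each such $\bla$ at which the MSE is finite at all times, it follows that $\limsup_tt\,\MSE_t(\bla)\ge c_\star$.
\end{theorem}

An exceptional null set is unavoidable, because a method that outputs a constant is exact for some $\bla$. Let $\bar d$ be the average degree, so that $\sum_j1/d_j\ge N/\bar d$. The ratio of the bounds in Theorems~\ref{thm:main} and~\ref{thm:lower} then satisfies
\begin{equation}\label{eq:ratio}
\frac{S\Lambda_M\sigma_\Psi^2}{c_\star}\le\frac{2\bar d\,N}{N-1}\cdot K\sigma_\Psi^2\cdot\frac{\Lambda_M}M .
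\end{equation}
On graphs of bounded average degree, Theorem~\ref{thm:main} is therefore order-optimal in $t$, $N$ and $M$.

\begin{proof}
Suppose that the claim fails. By countable additivity, there are $c\in(0,c_\star)$, a time $T_0$, and a bounded Borel set of positive measure on which
\begin{equation}\label{eq:contra}
\sum_{t<T}\MSE_t(\bla)\le c\ln T\qquad\text{for all }T\ge T_0 .
\end{equation}
Draw $\bla$ uniformly from this set, independently of the noise and the seed $\omega$. Let $Y$ collect all messages~\eqref{eq:channel} at times $t<T$. Fix a node $j$. Write $\bla_{-j}=(\bla_i)_{i\ne j}$, and put
\[
W=(\bla_{-j},\omega),\qquad\bv_j^t=\frac1{N-1}\sum_{i\ne j}\bx_i^t .
\]
The vector $\bv_j^t$ is a function of $W$ and the messages before time $t$. We bound $I(\bla_j;Y\mid W)$ from both sides.

Let $Q_W$ be the law of the messages when node $j$ transmits $\bv_j^t$ and the other nodes follow their rules. This law depends on $W$ only. Given the past messages, $Q_W$ differs from the true law only on the $d_j$ arcs leaving $j$, where the signal is shifted by $\bv_j^t-\bx_j^t$. Mutual information is at most the mean divergence from any reference law. The chain rule and Assumption~\ref{as:kl} therefore give
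\begin{equation}\label{eq:infoup}
I(\bla_j;Y\mid W)\le\E\,\KL\big(\mathrm{Law}(Y\mid\bla,\omega)\,\|\,Q_W\big)\le\frac{Kd_j}2\sum_{t<T}\E\|\bx_j^t-\bv_j^t\|^2 .
\end{equation}

The perturbed solution $\bx^\star(\bla)$ satisfies $\nabla f(\bx^\star(\bla))=\sum_i\bla_i$. Consider the estimator
\[
\hat\bla_j=\nabla f\Big(\frac1T\sum_{t<T}\bv_j^t\Big)-\sum_{i\ne j}\bla_i,
\]
which is a function of $(W,Y)$. Since $\nabla f$ is $NL$-Lipschitz, Jensen's inequality and~\eqref{eq:contra} give $\E\|\hat\bla_j-\bla_j\|^2\le N^2L^2c\ln T/T$. The entropy $\mathsf h(\bla_j\mid W)=\mathsf h(\bla)-\mathsf h(\bla_{-j})$ is finite, because both vectors have bounded densities with bounded support. Gaussian laws maximize entropy for a given second moment, so
\begin{equation}\label{eq:infolow}
I(\bla_j;Y\mid W)\ge\mathsf h(\bla_j\mid W)-\frac M2\ln\frac{2\pi eN^2L^2c\ln T}{MT}=(1-o(1))\frac M2\ln T .
\end{equation}

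Let $\bar\bx^t$ be the average of the $N$ estimates. Then $\bx_j^t-\bv_j^t=\frac N{N-1}(\bx_j^t-\bar\bx^t)$, and $\sum_j\|\bx_j^t-\bar\bx^t\|^2\le\sum_j\|\bx_j^t-\bx^\star(\bla)\|^2$. Combine~\eqref{eq:infoup} with~\eqref{eq:infolow}, divide by $Kd_j/2$, and sum over $j$. With~\eqref{eq:contra}, this gives
\[
(1-o(1))\frac MK\sum_j\frac1{d_j}\,\ln T\le\Big(\frac N{N-1}\Big)^2c\ln T,
\]
which contradicts $c<c_\star$. The last statement follows from $\sum_{1\le t<T}1/t\sim\ln T$.
\end{proof}

\subsection{The exact rate of the mixed time-scale method}\label{sub:old}

\begin{theorem}\label{thm:old}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold with $\Psi$ nondecreasing, and put $\gamma_\delta=\min\{2\delta-1,\,2-2\delta\}$. The iterates~\eqref{eq:old} satisfy $\MSE_t=O(t^{-\gamma})$ for every $\gamma\in(0,\gamma_\delta]$ with $\gamma<2a\mu$. If the $f_i$ have no common minimizer, then $\limsup_tt^{\gamma_\delta}\MSE_t>0$.
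\end{theorem}

Thus the limiting error is zero for every $a>0$. The best rate is $t^{-1/2}$, attained for $\delta=3/4$ and $a>1/(4\mu)$. This is the rate found in~\cite{RTM} for linear consensus with finite-variance noise. The proof views the iteration as gradient descent on a penalized cost, as in~\cite{YLY}.

\begin{proof}
For $\bx=(\bx_1,\dots,\bx_N)$, put
\[
F(\bx)=\sum_if_i(\bx_i),\qquad U(\bx)=\sum_{\{i,j\}\in E}\ \sum_{l=1}^M\int_0^{[\bx_i-\bx_j]_l}\varphi(u)\,du .
\]
By Lemma~\ref{lem:phi}, $U$ is convex and $C^2$ with bounded Hessian. The iteration~\eqref{eq:old} reads
\begin{equation}\label{eq:rec}
\bx^{t+1}=\Gamma_t(\bx^t)-\beta_t\bze^t,\qquad\Gamma_t(\bx)=\bx-\beta_t\nabla U(\bx)-\alpha_t\nabla F(\bx),
\end{equation}
where the $\bze^t$ are uniformly bounded martingale differences. For large $t$, the Jacobian of $\Gamma_t$ is symmetric with eigenvalues between $0$ and $1-\mu\alpha_t$. So $\Gamma_t$ is $(1-\mu\alpha_t)$-Lipschitz.

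Let $\mathcal V=\{\bx:\sum_i\bx_i=\mathbf0\}$. The map $\nabla U$ takes values in $\mathcal V$, and it is unchanged when $\ths$ is added to its argument. Its derivative at $\mathbf0$ is $\varphi'(0)\mathbf L\otimes\mathbf I$, where $\mathbf L$ is the graph Laplacian. This derivative is invertible on $\mathcal V$. Also, $\nabla F(\ths)\in\mathcal V$. The inverse function theorem gives a $C^1$ curve $\bv(s)\in\mathcal V$, defined for small $|s|$, with $\bv(0)=\mathbf0$ and $\nabla U(\bv(s))=-s\nabla F(\ths)$.

For large $t$, put $\bw^t=\ths+\bv(\alpha_t/\beta_t)$. Then $\|\bw^t-\ths\|=O(t^{\delta-1})$ and $\|\bw^{t+1}-\bw^t\|=O(t^{\delta-2})$. Moreover,
\[
\|\Gamma_t(\bw^t)-\bw^t\|=\alpha_t\|\nabla F(\ths)-\nabla F(\bw^t)\|=O(t^{\delta-2}).
\]
It follows that
\[
\|\Gamma_t(\bx^t)-\bw^{t+1}\|\le(1-\mu\alpha_t)\|\bx^t-\bw^t\|+Ct^{\delta-2}.
\]
Let $u_t=\E\|\bx^t-\bw^t\|^2$, which is finite, and fix $\gamma'\in(\gamma,2a\mu)$. Square the last inequality, apply Young's inequality to the cross term, and use~\eqref{eq:rec}. For large $t$ this gives
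\[
u_{t+1}\le(1-\gamma'/t)u_t+C(t^{2\delta-3}+t^{-2\delta})\le(1-\gamma'/t)u_t+Ct^{-1-\gamma}.
\]
Since $(t+1)^{-\gamma}\ge(1-\gamma/t)t^{-\gamma}$, induction gives $u_t\le Rt^{-\gamma}$ for a large enough $R\ge C/(\gamma'-\gamma)$. As $\|\bw^t-\ths\|^2=O(t^{-\gamma})$, the upper bound follows.

For the second claim, note that $\nabla F(\ths)\ne\mathbf0$, and suppose that $\MSE_t=o(t^{-\gamma_\delta})$. Summing~\eqref{eq:rec} over $t\le s<2t$ gives
\begin{equation}\label{eq:sum}
\bx^t-\bx^{2t}=\sum_s\beta_s\nabla U(\bx^s)+\sum_s\alpha_s\nabla F(\bx^s)+\sum_s\beta_s\bze^s .
\end{equation}
If $\delta\ge3/4$, then $\E\|\nabla U(\bx^s)\|\le C\,\E\|\bx^s-\ths\|=o(s^{\delta-1})$. Taking expectations in~\eqref{eq:sum} and letting $t\to\infty$ yields $\mathbf0=a\ln2\,\nabla F(\ths)$, a contradiction.

If $\delta<3/4$, add up the $N$ blocks of~\eqref{eq:sum}. The terms with $\nabla U$ cancel, and $\sum_i\nabla f_i(\bx^\star)=\mathbf0$. Hence $\sum_s\beta_s\sum_i\bze_i^s$ has second moment $o(t^{1-2\delta})$. This second moment equals $\sum_s\beta_s^2\,\E\|\sum_i\bze_i^s\|^2$. By independence over arcs and bounded convergence, $\E\|\sum_i\bze_i^s\|^2\to2|E|Mv_0>0$. The second moment is therefore of exact order $t^{1-2\delta}$, again a contradiction.
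\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the bounds analytically for two noise laws with independent entries.

\begin{example}
Let $p(w)=1/(\pi(1+w^2))$. This Cauchy noise has no mean, so it is outside the scope of~\cite{source}. The divergence for a shift $u$ equals $\ln(1+u^2/4)$~\cite{CN}, so Assumption~\ref{as:kl} holds with $K=1/2$. For $\Psi(w)=w/(1+w^2)$ we have $v_0=1/8$ and $\int\Psi'p=1/4$. Thus $\sigma_\Psi^2=2=1/K$.

On a star rooted at its center, $S=N$ and $\sum_j1/d_j\ge N-1$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the best bound on $\limsup_tt\,\MSE_t$ that a method with finite MSE can guarantee for all costs lies between
\[
2NM(1-1/N)^3\qquad\text{and}\qquad2NM(1+C_0M^{-1/5}).
\]
It is therefore $(2+o(1))NM$ as $N,M\to\infty$, whatever $\mu$ and $L$ are.
\end{example}

\begin{example}
Let $p(w)=(\nu-1)/(2(1+|w|)^\nu)$ with $\nu>1$. The experiments in~\cite{source} use $\nu=2.05$. The function $|w|-\ln(1+|w|)$ is convex, with a bounded odd derivative. So the divergence for a shift $u$ is
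\[
\nu\,\E\ln\frac{1+|\xi+u|}{1+|\xi|}\le\nu\,\E\big[|\xi+u|-|\xi|\big]=\nu\int_0^{|u|}\mathbb P(|\xi|<s)\,ds\le\nu\,p(0)\,u^2,
\]
and we may take $K=\nu(\nu-1)$. For $\Psi(w)=\arctan(w/s)$ with $s\downarrow0$, we have $v_0\to\pi^2/4$ and $\int\Psi'p\to\pi p(0)$. Hence $K\sigma_\Psi^2\to\nu/(\nu-1)$. For $\nu=2.05$ and small $s$, \eqref{eq:ratio} shows that on every tree the two bounds differ by a factor of at most $8(1+C_0M^{-1/5})$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When nodes exchange only their estimates over links with symmetric noise, an MSE of order $1/t$ is attainable with no moment assumption. For regular noise, no method has a better order. The leading constant is at most of order $NM\sigma_\Psi^2$ on every connected graph, and its order in $N$ and $M$ is optimal when the average degree is bounded. The mixed time-scale method of~\cite{source} also converges exactly, but at best at the rate $t^{-1/2}$.

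Two questions remain open. On dense graphs, our bounds on the constant differ by up to a factor of order $\bar d$. Also, our method is designed to establish the asymptotic limit: it uses a spanning tree, long rounds and exhaustive decoding. It would be useful to reach the same rate with a simple recursion and a short transient.

\end{document}
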